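# Limits of the parameterized approach to robust recoverable matroid bases: required elements and modification costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito et al. proved that the robust recoverable matroid base problem is fixed-parameter tractable in the number of failure scenarios. We determine how much of this result survives in three extensions. If scenarios may also require elements, their algorithm gives a 2-approximation. If installing an element costs between 1 and $\rho$, it gives a $\rho$-approximation. We prove that both ratios are optimal: every smaller ratio is NP-hard for spanning trees with a constant number of scenarios, the constant depending on the ratio. If both removals and installations are charged, we prove NP-hardness of ratio $(1-o(1))\ln\rho$ as $\rho\to\infty$, and give a randomized fixed-parameter $(2\ln\rho+6)$-approximation for every fixed $\rho$.

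**Keywords:** Robust recoverable optimization, Matroid, Fixed-parameter tractability, Hardness of approximation

## 1. Introduction

In robust recoverable optimization [21], a solution is chosen first and repaired after a scenario has been revealed. For example, we build a spanning tree of a network, some links fail, and we reconnect the tree. The first tree should be one that is cheap to repair.

Ito, Kakimura, Kamiyama, Kobayashi and Okamoto [16] studied this problem for a matroid with $s$ sets of failing elements. They seek a base $B$, and a surviving base $B_i$ for each scenario $i$, so that $\max_i|B\triangle B_i|$ is minimum. They proved that the problem is NP-hard, but fixed-parameter tractable in $s$.

Their model makes two assumptions: a scenario only takes elements away, and all elements are equally costly to change. In a network, however, a scenario may also prescribe certain links, and some links are cheaper to install than others. We ask how far their theorem extends when either assumption is dropped.

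A *scenario* is now a pair $(R_i,F_i)$ of sets of *required* and *failed* elements of a matroid on $E$. Let $\mathcal B_i$ be the family of bases $B_i$ with $R_i\subseteq B_i\subseteq E\setminus F_i$. Let $\rho>1$ be rational, and let $c\colon E\to[1,\rho]$ give rational costs. We consider three definitions of the recovery cost $d_i(B)$ of a base $B$.

- *Requirement model:* $d_i(B)=\min_{B_i\in\mathcal B_i}|B_i\setminus B|$.
- *Installation model:* $R_i=\emptyset$ and $d_i(B)=\min_{B_i\in\mathcal B_i}c(B_i\setminus B)$.
- *Weighted distance model:* $R_i=\emptyset$ and $d_i(B)=\min_{B_i\in\mathcal B_i}c(B_i\triangle B)$.

> **Generalized Robust Recoverable Base Problem**
>
> **Input:** A matroid, $s$ scenarios with $\mathcal B_i\neq\emptyset$, and costs $c$ if the model uses them.
>
> **Output:** A base $B$ minimizing $\max_i d_i(B)$ (the *max objective*) or $\sum_i d_i(B)$ (the *sum objective*).

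With no required elements and unit costs, all three models reduce to that of [16]. The sum objective and approximation are the two directions proposed there for future work.

We obtain the following results.

1. In the requirement model, ratio 2 is achievable in fixed-parameter time. For every $\alpha<2$, ratio $\alpha$ is NP-hard for graphic matroids and some constant $s$.
2. In the installation model, ratio $\rho$ is achievable in fixed-parameter time. For every $\alpha<\rho$, ratio $\alpha$ is NP-hard for graphic matroids and some constant $s$.
3. In the weighted distance model with fixed $\rho$, ratio $2\ln\rho+6$ is achievable in randomized fixed-parameter time. For every $\varepsilon>0$ and all large $\rho$, ratio $(1-\varepsilon)\ln\rho$ is NP-hard for graphic matroids and $s\le\rho^2$.
4. For the max objective and matroids given by an oracle, beating the ratios in items 1 and 2 takes $\Omega(2^{|E|/2})$ queries. This holds already for $s=3$ and $s=2$, respectively, and even if one exchange suffices in every scenario.

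Items 1–3 hold for both objectives. *Fixed-parameter time* means $f(s)$ times a polynomial in the input size. Since $s$ is constant in the hardness results, they also exclude running time $|E|^{f(s)}$ unless P = NP.

For the max objective, the algorithm in item 2 discards the costs and runs the algorithm of [16]. Thus, unless P = NP, no fixed-parameter algorithm obtains a better worst-case ratio by reading the costs.

**Table 1.** Approximation ratios. The mark $*$ indicates a result proved here.

| Model | Fixed-parameter time | NP-hard (graphic, constant $s$) |
|---|---|---|
| Failures only, unit costs | $1$ [16] | – |
| Requirement | $2$ [$*$] | $2-\varepsilon$ [$*$] |
| Installation | $\rho$ [$*$] | $\rho-\varepsilon$ [$*$] |
| Weighted distance | $2\ln\rho+6$ (randomized, fixed $\rho$) [$*$] | $(1-\varepsilon)\ln\rho$ (large $\rho$) [$*$] |

### Related work

The problem of [16] asks for a base satisfying $s$ linear constraints. For unbounded $s$, it has an $O(\log s/\log\log s)$-approximation [7]. Eisenbrand, Rohwedder and Węgrzycki [10] proved fixed-parameter tractability for a few linear equations with small integer coefficients. Doron-Arad, Kulik and Shachnai [9] gave an oracle lower bound for one equation with large coefficients. These results do not cover our models, in which $d_i$ is not linear.

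In another version of the problem, scenarios change the weights and the number of exchanges is bounded. One scenario can then be handled in polynomial time [20], while two give weak NP-hardness through large weights [17]. Our reductions use at most two cost values, both constant. Failures in matroids are also studied with commitment to the surviving elements [14], and with redundancy in place of recovery [1,5,19].

The closest results to item 3 concern two-stage stochastic spanning trees, where set cover reductions and repeated randomized rounding give logarithmic bounds [8,13]. We use both ideas. In that problem the first stage buys an arbitrary edge set, and the bounds grow with the instance. Here the first stage must choose a base, only modifications are charged, and the bounds depend on $\rho$ alone. We know of no earlier inapproximability result for our three models with a constant number of scenarios.

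## 2. Preliminaries

We follow Oxley [22] for matroid terminology. The matroid $\mathbf M$ has $n=|E|$ elements, rank function $\mathrm{rk}$ and rank $r$. It is given by an independence oracle. Graphs may have parallel edges. We write $[m]=\{1,\dots,m\}$. In all three models, the greedy algorithm computes $d_i(B)$.

**Lemma 1** (Ito et al. [16, Section 5]). *Given $A_1,\dots,A_p\subseteq E$ and integers $k_1,\dots,k_p$, one can find a base $B$ with $|B\cap A_i|\le k_i$ for all $i$, or decide that none exists, in time $2^{O(p2^p)}\mathrm{poly}(n)$.*

The statement in [16] has equal bounds $k_i$ and spanning sets $E\setminus A_i$. Its proof uses neither assumption: only the right-hand sides of their inequalities (6) and (10) change.

A *label cover instance of width $q$* consists of a simple biregular bipartite graph with sides $U,W$ and degrees at most $q$, and a map $\pi_{uw}\colon[q]\to[q]$ for each edge $uw$. A labeling $\sigma\colon U\cup W\to[q]$ *satisfies* $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$. We use the standard consequence of the PCP theorem and parallel repetition.

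**Lemma 2** ([4,12,23]). *There is a constant $\kappa$ such that for every $\delta\in(0,1/2]$ there is $q\le\delta^{-\kappa}$ with the following property. Among instances of width $q$, it is NP-hard to distinguish those in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\delta$ fraction.*

We call these yes-instances and no-instances, and use the same words for later gap problems. By the next lemma, it suffices to prove NP-hardness for the sum objective.

**Lemma 3.** *In each model, an instance can be transformed in polynomial time into one whose optimal max value equals the optimal sum value of the original. The transformation preserves $s$, the set of cost values, and being graphic.*

**Proof.** Take the direct sum of $s$ copies. Let the new scenario $i$ act on copy $j$ as the old scenario $i+j$ modulo $s$. Recovery costs add over the copies. If every copy uses an optimal base for the sum objective, then every new scenario costs exactly the optimal sum. Conversely, for any base, the average cost of the new scenarios is the average of the sum objectives of the copies. ∎

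## 3. Hardness: warm-up

We first treat matroids given by an oracle. We use the matroids with which Seymour [24] showed that binary matroids are hard to recognize.

For $m\ge3$, let $\mathbf N$ be the binary matroid on the following vectors of $\mathbb F_2^m$: the unit vectors $x_1,\dots,x_m$, the all-ones vector $z$, and $y_i=x_i+z$ for $i\in[m]$. An *odd transversal* consists of one element from each pair $\{x_i,y_i\}$, with an odd number of $y_i$'s. There are $2^{m-1}$ of them.

Let $T$ be an odd transversal, and let $\chi\in\mathbb F_2^m$ indicate the indices with $y_i\in T$. The matrix of $T$ is $I+z\chi^\top$, whose kernel is $\{0,z\}$. Hence $T$ is a circuit. The functional $\chi^\top$ vanishes on exactly the elements of $T$, so $T$ is also a hyperplane. Declaring $T$ independent, and changing nothing else, therefore gives a matroid $\mathbf N_T$ [22, Section 1.5].

Put $Q=\{z,x_1,y_1\}$. A *witness* is a set $X$ disjoint from $Q$ such that $X+e$ is a base for every $e\in Q$.

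**Lemma 4.** *The unique witness of $\mathbf N_T$ is $T\setminus Q$. An algorithm that finds it with probability at least $1/2$ for every $T$ needs at least $2^{m-2}-1$ queries.*

**Proof.** The set $T\setminus Q$ is independent and spans the hyperplane $T$ of $\mathbf N$. It thus forms a base with each of the two elements of $Q\setminus T$. With the third element of $Q$ it forms the new base $T$.

The matroid $\mathbf N$ has no witness: since $z+x_1+y_1=0$, the three determinants sum to zero in $\mathbb F_2$. Hence a witness of $\mathbf N_T$ must use the base $T$, which proves uniqueness. By parity, $T\setminus Q$ determines $T$.

Suppose the algorithm makes at most $N$ queries. Fix its random bits and run it on $\mathbf N$ for at most $N$ queries. Its run on $\mathbf N_T$ is the same unless $T$ is queried. So it succeeds for at most $N+1$ choices of $T$, and averaging gives $N+1\ge2^{m-2}$. ∎

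**Theorem 5.** *Consider an algorithm for the max objective that returns an $\alpha$-approximate base with probability at least $1/2$. In each of the following cases, it needs $\Omega(2^{n/2})$ queries for infinitely many $n$, even on instances with optimum at most 1.*

1. *The requirement model, with $\alpha<2$, $s=3$ and $|R_i|,|F_i|\le2$.*
2. *The installation model, with $\alpha<\rho$, $s=2$, $|F_i|=2$ and costs in $\{1,\rho\}$.*

**Proof.** In both constructions, a query can be answered with one query to $\mathbf N_T$. By Lemma 4, it suffices to show that an $\alpha$-approximate base reveals the witness $X$.

(1) Take the direct sum of $\mathbf N_T$ and a pair of parallel elements $p_1,p_2$. Write $Q=\{e_1,e_2,e_3\}$, and set
$$R_1=\{e_1,p_1\},\quad R_2=\{e_2,p_2\},\quad R_3=\{e_3\},\quad F_i=Q-e_i .$$
The base $X+e_1+p_2$ is one exchange away from each $\mathcal B_i$. Hence an $\alpha$-approximate base $B$ has $d_i(B)\le1$ for all $i$.

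By symmetry, assume $p_2\in B$. The recovery in scenario 1 must be $B-p_2+p_1$, so $B\cap Q=\{e_1\}$. For $i=2,3$, the recovery must then be $B-e_1+e_i$. Thus $B-e_1-p_2$ is a witness.

(2) Replace $z$ by two elements $z_1,z_2$ in series. A base $A$ of $\mathbf N_T$ gives the base $A-z+z_1+z_2$ if $z\in A$, and the bases $A+z_1$ and $A+z_2$ otherwise. Give $x_1,y_1$ cost 1 and all other elements cost $\rho$. Set
$$F_1=\{z_1,y_1\},\qquad F_2=\{z_2,x_1\}.$$
The base $X+z_1+z_2$ has value 1, with recoveries $X+x_1+z_2$ and $X+y_1+z_1$.

An $\alpha$-approximate base $B$ therefore has recoveries with $B_1\setminus B\subseteq\{x_1\}$ and $B_2\setminus B\subseteq\{y_1\}$. Every base contains $z_1$ or $z_2$, so $z_2\in B_1$ and hence $z_2\in B$. Similarly $z_1\in B$. It follows that $x_1,y_1\notin B$, $B_1=B-z_1+x_1$ and $B_2=B-z_2+y_1$. Thus $B-z_1-z_2$ is a witness. ∎

These numbers of scenarios are the smallest possible. The case $s=1$ is trivial. In the requirement model with $s=2$, the families $\mathcal B_1$ and $\mathcal B_2$ are the bases of two matroids on $E$. Matroid intersection finds $B_1\in\mathcal B_1$ and $B_2\in\mathcal B_2$ minimizing $k=|B_1\setminus B_2|$. By the triangle inequality the optimum is at least $\lceil k/2\rceil$, and making $\lfloor k/2\rfloor$ exchanges from $B_1$ toward $B_2$ attains it.

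## 4. Hardness: main results

We now turn to spanning trees. One edge can replace another only if its fundamental cycle passes through that edge. Our first two reductions use this to make cheap recoveries correspond to disjoint paths.

### 4.1. Disjoint paths with few classes

We need a gap for disjoint paths in which the terminals form a constant number of classes. The proof adapts known techniques: the use of girth to penalize unintended paths [2,3], the deletion method [11], and a product with a fixed graph of large girth (compare [18]).

**Lemma 6.** *Let $p,g\ge1$ be integers, $\eta\in(0,1)$ and $D=\lceil16/\eta^2\rceil$. There is a simple graph $\Gamma$ on a set $\Omega$ with no cycle of length at most $g$, whose edges are partitioned into sets $\Gamma_1,\dots,\Gamma_p$ of size at most $D|\Omega|$ with the following property. For all $X,Y\subseteq\Omega$ of size at least $\eta|\Omega|$, each $\Gamma_h$ has an edge $xy$ with $x\in X$ and $y\in Y$.*

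**Proof.** Let $N=|\Omega|$ be large. For each $h$, draw $DN$ pairs from $\Omega^2$ independently and uniformly. For fixed $X,Y,h$, the number of pairs in $X\times Y$ has mean at least $16N$. By the Chernoff bound, it is below $8N$ with probability at most $e^{-2N}$. There are at most $p4^N$ choices of $X,Y,h$, so with probability $1-o(1)$ this never happens.

Regard the pairs as undirected edges. The expected number of cycles of length $l$, including $l=1,2$, is at most $N^l(pDN)^l(2/N^2)^l=(2pD)^l$. Hence, with probability $1-o(1)$, there are at most $N$ cycles of length at most $g$. Delete one edge from each. ∎

A *routing instance* consists of a graph $H$, an index set $J$ partitioned into classes $J_1,\dots,J_t$, and $2|J|$ distinct vertices $a_j,b_j$ $(j\in J)$. A *linking path* joins $a_j$ to $b_{j'}$ for some $j,j'$ in the same class.

**Lemma 7.** *For every $\varepsilon\in(0,1)$ there is $t$ such that it is NP-hard to distinguish the following routing instances with $t$ classes.*

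- *Yes: there are vertex-disjoint paths joining $a_j$ to $b_j$ for all $j\in J$.*
- *No: every family of vertex-disjoint linking paths has at most $\varepsilon|J|$ members.*

**Proof.** Apply Lemma 2 with $\delta=\varepsilon/3$. A *conflict* is a pair $\{(u,\lambda),(u',\lambda')\}$ such that $u\ne u'$ are vertices of $U$ with a common neighbor $w$ and $\pi_{uw}(\lambda)\ne\pi_{u'w}(\lambda')$. Each $u$ occurs in at most $q^4$ conflicts. Color the conflicts greedily with $p=2q^4$ colors, so that conflicts sharing a vertex of $U$ get different colors.

Take $\Gamma$ from Lemma 6 with $\eta=\delta/q$ and $g=\lceil pD/\delta\rceil$. This graph depends only on $\varepsilon$. Let $J=U\times\Omega$, with the classes $U\times\{\omega\}$ for $\omega\in\Omega$.

The graph $H$ is the edge-disjoint union of paths $P_{j,\lambda}$ from $a_j$ to $b_j$, for $j\in J$ and $\lambda\in[q]$. We call them *tracks*, and call $j$ the *owner* of $P_{j,\lambda}$ and of its edges. Their inner vertices are defined as follows. For each conflict $\{(u,\lambda),(u',\lambda')\}$, of color $h$ say, and each ordered pair $(\omega,\omega')$ with $\omega\omega'\in\Gamma_h$, create a vertex shared by $P_{(u,\omega),\lambda}$ and $P_{(u',\omega'),\lambda'}$. Call it a *crossing*. Each track visits its crossings in an arbitrary order. There are at most $p|U|/2$ conflicts, and hence at most $pD|J|$ crossings.

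If $\sigma$ satisfies all edges, the tracks $P_{(u,\omega),\sigma(u)}$ are vertex-disjoint.

Now take a no-instance and a family of vertex-disjoint linking paths. Along a path, the owner changes only at crossings. Suppose it changes $l\ge1$ times, and let the successive owners be $(u_0,\omega_0),\dots,(u_l,\omega_l)$. Then $\omega_0,\dots,\omega_l$ is a walk in $\Gamma$, and $\omega_l=\omega_0$ because the path is linking.

A crossing is determined by one of its owners $(u,\omega)$ and the second coordinate $\omega'$ of the other. Indeed, the edge $\omega\omega'$ determines the color, and the color and $u$ determine the conflict. Since the path repeats no crossing, $\omega_{i-1}\ne\omega_{i+1}$ for $0<i<l$. The walk therefore contains a cycle, so $l>g$. Consequently, at most $pD|J|/g\le\delta|J|$ paths of the family change owner.

The remaining paths are tracks with distinct owners. Call $(u,\lambda)$ *heavy* if $P_{(u,\omega),\lambda}$ is in the family for at least $\eta|\Omega|$ values of $\omega$. Two heavy pairs cannot form a conflict, since by Lemma 6 two of their tracks would share a crossing.

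Let $U'$ be the set of vertices that have a heavy label, and give each of them one such label. As there is no conflict, we can label $W$ so as to satisfy all edges at $U'$. Thus $|U'|\le\delta|U|$. The family has at most $|U'||\Omega|+q|U|\eta|\Omega|\le2\delta|J|$ tracks, and so at most $3\delta|J|$ paths. ∎

Given a routing instance, let $H^+$ be obtained from $H$ by adding a root $o$, a *spare* edge $ov$ for every $v\in V(H)$, and a further edge $f_j=ob_j$ for every $j\in J$. Put $C_h=\{f_j\mid j\in J_h\}$. The *pieces* of an edge set $B$ are the components of $(V(H),B\cap E(H))$. In a yes-instance, let $X$ consist of the edges of the disjoint paths and the spare edges at all vertices outside them.

### 4.2. Required elements

**Theorem 8.** *For every $\alpha<2$ there is $s$ such that $\alpha$-approximation in the requirement model is NP-hard for graphic matroids with $s$ scenarios, under either objective.*

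**Proof.** Take an instance from Lemma 7 with $2-\varepsilon>\alpha$. Add to $H^+$ an edge $e_j=oa_j$ for every $j$, and put $A_h=\{e_j\mid j\in J_h\}$. For each $h\in[t]$, introduce the two scenarios
$$(R,F)=(A_h,C_h)\qquad\text{and}\qquad(R,F)=(C_h,A_h).$$
Both are feasible because of the spare edges.

In a yes-instance, take $B=X\cup\{e_j\mid j\in J\}$. The first scenario of class $h$ needs no change. The second is handled by replacing $A_h$ with $C_h$. The total cost is $|J|$.

In a no-instance, let $B$ be any spanning tree. Each piece is joined to $o$ by exactly one edge of $B$, its *stem*. For a scenario $i$, let $\mu_i$ count the pieces that have their stem in $F_i$ and are incident with an edge of $R_i$.

The other $|B\cap F_i|-\mu_i$ pieces with stem in $F_i$ are components of $(B\setminus F_i)\cup R_i$ that miss $o$. A tree in $\mathcal B_i$ therefore has at least that many edges outside $B\cup R_i$. It also contains $R_i\setminus B$. Hence
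$$d_i(B)\ge|R_i\setminus B|+|B\cap F_i|-\mu_i. \tag{1}$$

Over the two scenarios of class $h$, the first two terms on the right of (1) add up to $|A_h|+|C_h|=2|J_h|$. A piece counted by $\mu_i$ contains a linking path. It is counted for only one $i$, since the sets $F_i$ are disjoint. Thus $\sum_i\mu_i\le\varepsilon|J|$ and $\sum_id_i(B)\ge(2-\varepsilon)|J|$. Lemma 3 transfers the gap to the max objective. ∎

### 4.3. Installation costs

Without requirements, we cannot ask the tree to contain the edge $e_j$. We replace $e_j$ by a long path, of which every spanning tree contains all but at most one edge.

**Theorem 9.** *For every rational $\rho>1$ and every $\alpha<\rho$ there is $s$ such that $\alpha$-approximation in the installation model is NP-hard for graphic matroids with $s$ scenarios and costs in $\{1,\rho\}$, under either objective.*

**Proof.** Choose $m\ge2$ and $\varepsilon\in(0,1)$ with $\rho(1-1/m)(1-\varepsilon)>\alpha$, and take an instance from Lemma 7. For each $j$, add to $H^+$ a path $Q_j$ of $m$ edges from $o$ to $a_j$ with new inner vertices. The edges $f_j$ cost 1, and all other edges cost $\rho$.

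There is a scenario for each $(h,l)\in[t]\times[m]$. Its failure set $F_{h,l}$ consists of the $l$-th edge of $Q_j$ for every $j\in J_h$, and of $f_j$ for every $j\notin J_h$. The surviving graph is connected, and its edges of cost 1 are exactly $C_h$.

In a yes-instance, take $B=X\cup\bigcup_jQ_j$. Installing $C_h$ repairs scenario $(h,l)$, so the total cost is at most $m|J|$.

In a no-instance, let $B$ be any spanning tree. Call $j\in J_h$ *linked* if $Q_j\subseteq B$ and the piece of $a_j$ contains $b_{j'}$ for some $j'\in J_h$. Since $B$ has no cycle, distinct indices with $Q_j\subseteq B$ have distinct pieces. Hence at most $\varepsilon|J|$ indices are linked.

Fix $(h,l)$ and consider the spanning subgraph with edge set $Y=(B\setminus F_{h,l})\cup C_h$. Let $j\in J_h$ be an unlinked index such that the $l$-th edge of $Q_j$ is in $B$. We assign to $j$ a component of $Y$ that misses $o$.

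- If $B$ omits another edge of $Q_j$, take the part of $Q_j$ between that edge and the $l$-th edge.
- If $Q_j\subseteq B$, take the component of $a_j$. In $B$, the piece of $a_j$ is joined to $o$ only through $Q_j$. It is incident with no edge of $C_h$, as $j$ is unlinked. So the component consists of this piece and some pendant parts of the paths $Q_{j'}$.

These components are distinct for distinct $j$. A surviving spanning tree has at least one edge outside $Y$ for each of them. Such an edge is not in $B$ and costs $\rho$.

Each unlinked index contributes for at least $m-1$ values of $l$. The total cost is therefore at least $\rho(m-1)(1-\varepsilon)|J|>\alpha m|J|$. Apply Lemma 3 for the max objective. ∎

### 4.4. Weighted distance

Here we reduce from set cover. The next lemma follows Feige's construction [12], with constant parameters as in Trevisan [25]. We include a proof because we need a bound on the total size of the sets.

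**Lemma 10.** *Let $\varepsilon>0$, and let $\Delta$ be a sufficiently large integer. Consider set systems $\mathcal S$, given with an integer $\tau$, in which each set has at most $\Delta$ points, each point lies in between 1 and $\Delta$ sets, and $\sum_{S\in\mathcal S}|S|\le\Delta\tau$. It is NP-hard to distinguish those having a cover by $\tau$ sets from those in which every cover has at least $(1-\varepsilon)\tau\ln\Delta$ sets.*

**Proof.** Fix an integer $k\ge\max\{5,4/\varepsilon\}$. Put $m=\lceil\Delta^{1-1/k}\rceil$, $\ell=(k-2)\ln m$ and $\delta=1/(k^3\ell^2)$. Apply Lemma 2. Its width $q$ is polylogarithmic in $m$.

For each $\beta\in[q]$, partition $[m]$ into parts $Z_{\beta,1},\dots,Z_{\beta,k}$ by placing the points independently and uniformly. Consider a family of at most $\ell$ parts with distinct indices $\beta$. It misses a given point with probability at least $(1-1/k)^\ell\ge m^{-(k-2)/(k-1)}$. So it covers $[m]$ with probability at most $\exp(-m^{1/(k-1)})$. There are at most $(k+1)^q$ such families. For large $\Delta$, we can therefore fix the partitions so that none of these families covers $[m]$.

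For each $w\in W$ and each $k$-tuple $(u_1,\dots,u_k)$ of neighbors of $w$, repetitions allowed, create a copy of $[m]$, called a *block*. There is a set $S_{u,\lambda}$ for each $u\in U$ and $\lambda\in[q]$. In the block $(w,u_1,\dots,u_k)$, it contains $Z_{\pi_{uw}(\lambda),i}$ for every $i$ with $u_i=u$. Let $\tau=|U|$.

Each set has at most $kq^km$ points, and each point is in at most $kq$ sets. Since $kq^{k+1}m\le\Delta$ for large $\Delta$, the upper bounds in the statement hold. If $\sigma$ satisfies all edges, the sets $S_{u,\sigma(u)}$ form a cover. In particular, a point in no set identifies a no-instance, so we may assume there is no such point.

Take a cover $\mathcal C$ in a no-instance, and let $\Lambda(u)=\{\lambda\mid S_{u,\lambda}\in\mathcal C\}$. Say that neighbors $u,u'$ of $w$ *agree* if $|\Lambda(u)|,|\Lambda(u')|\le\ell$ and $\pi_{uw}(\Lambda(u))$ meets $\pi_{u'w}(\Lambda(u'))$. Let $\theta$ be the probability that two independent uniform neighbors of a uniform $w$ agree.

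Label each $u$ uniformly from $\Lambda(u)$. Independently, label each $w$ by projecting a uniform label from the list of a uniform neighbor. Use any label when a list is empty. In expectation, this satisfies at least a $\theta/\ell^2$ fraction of the edges. Hence $\theta\le\delta\ell^2=k^{-3}$.

If a block has $\sum_i|\Lambda(u_i)|\le\ell$, then its cover uses two different parts with the same $\beta$. So $u_i$ and $u_{i'}$ agree for some $i\ne i'$. This happens for at most a $k^2\theta\le1/k$ fraction of the blocks. By biregularity, the average of $\sum_i|\Lambda(u_i)|$ over all blocks is $k|\mathcal C|/\tau$. Therefore
$$|\mathcal C|\ge(1-1/k)\,\ell\tau/k\ge(1-4/k)\,\tau\ln\Delta. \qquad∎$$

**Theorem 11.** *For every $\varepsilon>0$ and every sufficiently large rational $\rho$, approximation within $(1-\varepsilon)\ln\rho$ in the weighted distance model is NP-hard for graphic matroids with at most $\rho^2$ scenarios and costs in $\{1,\rho\}$, under either objective.*

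**Proof.** Apply Lemma 10 with $\varepsilon/2$ and $\Delta=\lfloor\rho/\ln\rho\rfloor$. Color the points greedily with $\Delta^2$ colors, so that points in a common set get different colors.

The graph has a root $o$ and a vertex $v_S$ for each $S\in\mathcal S$. Join $v_S$ to $o$ by an edge $e_S$ of cost $\rho$ and an edge $e'_S$ of cost 1. For each point $z$, add a clique of new edges of cost 1 on $V_z=\{v_S\mid z\in S\}$. The scenarios are as follows.

- In scenario 0, only the edges $e'_S$ survive.
- In scenario $h\in[\Delta^2]$, the survivors are all edges $e_S$, the cliques of the points of color $h$, and the edges $e'_S$ for which $S$ has no point of color $h$.

Given a cover by $\tau$ sets, let $B$ contain $e_S$ for the sets in the cover and $e'_S$ for the others. Scenario 0 costs $(\rho+1)\tau$. If $e'_S\in B$ fails in scenario $h$, then $S$ has a point $z$ of color $h$. Replace $e'_S$ by the edge of the clique of $z$ that joins $v_S$ to a set of the cover. The total cost is at most
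$$(\rho+1)\tau+2\sum_S|S|\le(\rho+1+2\Delta)\tau. \tag{2}$$

Conversely, let $B$ be any spanning tree, and put $\mathcal C=\{S\mid e_S\in B\}$. Scenario 0 costs at least $\rho|\mathcal C|$. Let $z$ be a point of color $h$ not covered by $\mathcal C$. The sets $V_{z'}$ of the points of color $h$ are disjoint. So the only surviving edges leaving $V_z$ in scenario $h$ are the $e_S$ with $z\in S$. One of them must be installed, and these edges are different for different points of color $h$.

The total cost is thus at least $\rho$ times the sum of $|\mathcal C|$ and the number of uncovered points. This sum is at least the size of a smallest cover. In a no-instance, the cost is therefore at least $(1-\varepsilon/2)\rho\tau\ln\Delta$. For large $\rho$, this exceeds $(1-\varepsilon)\ln\rho$ times the right-hand side of (2). Apply Lemma 3 for the max objective. ∎

## 5. Fixed-parameter approximation

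We first show that Theorems 5, 8 and 9 are tight.

**Theorem 12.** *There is a 2-approximation in the requirement model and a $\rho$-approximation in the installation model. They run in fixed-parameter time for the max objective, and in polynomial time for the sum objective.*

**Proof.** In the requirement model,
$$\max\{|R_i\setminus B|,|B\cap F_i|\}\le d_i(B)\le|R_i\setminus B|+|B\cap F_i|.$$
The lower bound holds since $|B_i\setminus B|=|B\setminus B_i|$. For the upper bound, extend $R_i$ to a maximal independent subset of $R_i\cup(B\setminus F_i)$. It has at least $r-|B\cap F_i|$ elements, so at most $|B\cap F_i|$ further survivors complete it to a base.

For the max objective, use Lemma 1 to find the least $k$ for which some base satisfies $|B\cap F_i|\le k$ and $|B\setminus R_i|\le r-|R_i|+k$ for all $i$. The second condition says that $|R_i\setminus B|\le k$. The optimum is at least $k$, and this base has value at most $2k$. For the sum objective, minimize $\sum_i(|R_i\setminus B|+|B\cap F_i|)$ by the greedy algorithm.

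In the installation model, $|B\cap F_i|\le d_i(B)\le\rho|B\cap F_i|$. So it suffices to minimize $\max_i|B\cap F_i|$ by Lemma 1, or $\sum_i|B\cap F_i|$ by the greedy algorithm. ∎

The rest of this section concerns the weighted distance model. For $S\subseteq E$, let $\iota_i(S)$ be the least cost of a set $Y\subseteq E\setminus F_i$ such that $(S\setminus F_i)\cup Y$ is spanning. For a base $B$, we have $d_i(B)=c(B\cap F_i)+\iota_i(B)$. The next lemma lets us choose a spanning set in the first stage.

**Lemma 13.** *If $S$ is spanning and $B$ is a base of maximum cost contained in $S$, then $d_i(B)\le2c(S\cap F_i)+\iota_i(S)$ for all $i$.*

**Proof.** Extend $B\setminus F_i$ to a maximal independent subset $I$ of $S\setminus F_i$. Since $c(I)\le c(B)$, we have $c(I\setminus B)\le c(B\cap F_i)$. The sets $I$ and $S\setminus F_i$ have the same closure, so $\iota_i(B)\le c(B\cap F_i)+\iota_i(S)$. ∎

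We also use a representative set argument of a known kind; see [5,15,19].

**Lemma 14.** *Let $A$ be a set of elements in a matroid of rank $k$, and let $p\ge2$. In time $p^{O(pk)}\mathrm{poly}(n)$, one can find $A'\subseteq A$ of size $p^{O(pk)}$ such that any $p$ flats that cover $A'$ also cover $A$.*

**Proof.** Run the following recursion on tuples of flats $(L_1,\dots,L_p)$, starting with all $L_j$ equal to the closure of $\emptyset$. If the flats cover $A$, stop. Otherwise put an uncovered element $a\in A$ into $A'$, and for each $j$ recurse with $L_j$ replaced by the closure of $L_j+a$. The depth is at most $pk$.

If flats $H_1,\dots,H_p$ cover $A'$, always follow a branch $j$ with $a\in H_j$. This maintains $L_j\subseteq H_j$ for all $j$, and the flats at the leaf cover $A$. ∎

**Theorem 15.** *In the weighted distance model, under either objective, a $(2\lceil\ln\rho\rceil+4)$-approximate base can be found with probability at least $1/2$. The running time is a function of $s$ and $\rho$ times a polynomial in the input size.*

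**Proof.** Put $\gamma=\lceil\ln\rho\rceil$ and $F=\bigcup_iF_i$. Let $r'$ be the rank of the contraction $\mathbf M'=\mathbf M/(E\setminus F)$.

*Case 1: $r'<32\rho^2\gamma s^5$.* Partition $F$ into types. Two elements have the same type if they fail in the same scenarios and have the same value of $\lfloor\log_2c(e)\rfloor$. Apply Lemma 14 in $\mathbf M'$ to each type, with $p=s+1$. Let $A^*$ be the union of the resulting sets. Its size is bounded in terms of $s$ and $\rho$. Apply Lemma 13 to every spanning set $(E\setminus F)\cup Y_0$ with $Y_0\subseteq A^*$, and return the best base obtained.

Let $B^*$ be optimal, with optimal recoveries $B_i^*$. Put $Y_0=B^*\cap F$ and $Y_i=(B_i^*\setminus B^*)\cap F$. Then $c(Y_0\cap F_i)+c(Y_i)\le d_i(B^*)$, and the $s+1$ sets
$$Y_0\qquad\text{and}\qquad(Y_0\setminus F_i)\cup Y_i\quad(i\in[s]) \tag{3}$$
span $\mathbf M'$.

Remove an element $e\notin A^*$ from some $Y_j$. Each set in (3) that stops spanning now has as its closure a hyperplane missing $e$. If there are such sets, Lemma 14 gives an element $e'\in A^*$ of the type of $e$ outside all these hyperplanes. Adding $e'$ to $Y_j$ makes all sets in (3) spanning again.

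Repeating this moves every $Y_j$ into $A^*$. It keeps $Y_i\cap F_i=\emptyset$, and at most doubles $c(Y_0\cap F_i)$ and $c(Y_i)$. By Lemma 13, one of our candidates $B$ has $d_i(B)\le4d_i(B^*)$ for all $i$.

*Case 2: $r'\ge32\rho^2\gamma s^5$.* Let $P$ be the base polytope of $\mathbf M$. Consider the constraints
$$x\in P,\qquad x^i\in P,\quad x^i(F_i)=0,\quad y^i\ge x^i-x,\quad y^i\ge0\qquad(i\in[s]),$$
and put $u_i=\sum_{e\in F_i}c(e)x_e$ and $v_i=\sum_ec(e)y^i_e$. Using the ellipsoid method, minimize the maximum or the sum of the values $u_i+v_i$, according to the objective. The minimum is at most the optimal value $\mathrm{OPT}$. We may assume $y^i_e=\max\{0,x^i_e-x_e\}$.

Let $K=\max_i(u_i+v_i)$, so $K\le\mathrm{OPT}$. Since $r'\le x(F)\le sK$, we have
$$K\ge32\rho^2\gamma s^4. \tag{4}$$

Compute a vertex $\bar x$ of $\{x'\in P\mid\sum_{e\in F_i}c(e)x'_e=u_i\text{ for all }i\}$. It lies on a face of $P$ of dimension at most $s$. Every point on such a face is within $\ell_1$-distance $s$ of a base [10, Lemma 5]. The greedy algorithm finds a nearest base $B_0$, and
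$$c(B_0\cap F_i)\le u_i+s\rho. \tag{5}$$

Perform $\gamma$ rounds of independent sampling. In each round, put each element $e$ into $X$ with probability $x_e$, and into $Y_i$ with probability $y^i_e$. Let $S=B_0\cup(E\setminus F)\cup X$, and return the base $B$ of Lemma 13.

Put $k_i=r-\mathrm{rk}((S\setminus F_i)\cup Y_i)$. Then $\iota_i(S)\le c(Y_i)+\rho k_i$, and so
$$d_i(B)\le Z_i:=2c(B_0\cap F_i)+2c(X\cap F_i)+c(Y_i)+\rho k_i .$$

We bound $\mathbb E[k_i]$ by the Poisson clock argument of [6]. Start from $B_0\setminus F_i$, and add each $e$ at an independent exponential time of rate $x^i_e$. When the current rank is $r-k$, the elements outside the current closure have total rate at least $k$, because $x^i\in P$. The expected rank deficiency at time $\gamma$ is thus at most $\exp(-\gamma)|B_0\cap F_i|$.

By that time, $e$ has been added with probability $1-\exp(-\gamma x^i_e)$. This is at most $1-(1-x_e)^\gamma(1-y^i_e)^\gamma$, the probability that $e\in X\cup Y_i$. Hence $\rho\,\mathbb E[k_i]\le c(B_0\cap F_i)$. With (4) and (5), we obtain
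$$\mathbb E[Z_i]\le3(u_i+s\rho)+2\gamma u_i+\gamma v_i\le(2\gamma+3)(u_i+v_i)+\frac K{2s}.$$

One trial changes $Z_i$ by at most $2\rho$. The success probabilities of the trials that affect $Z_i$ sum to at most $\gamma(x(F)+y^i(E))\le\gamma sK$. The Efron–Stein inequality gives $\mathrm{Var}(Z_i)\le4\rho^2\gamma sK$. By Chebyshev's inequality and (4),
$$\Pr\Big[Z_i>\mathbb E[Z_i]+\frac K{2s}\Big]\le\frac{16\rho^2\gamma s^3}{K}\le\frac1{2s}.$$
With probability at least $1/2$, we therefore have $d_i(B)\le(2\gamma+3)(u_i+v_i)+K/s$ for all $i$. Under either objective, the value of $B$ is then at most $(2\gamma+4)\mathrm{OPT}$. ∎

## 6. Conclusion

With required elements or installation costs, the ratios obtained from the algorithm of Ito et al. cannot be improved in fixed-parameter time unless P = NP. In the weighted distance model, our bounds differ by a factor of $2+o(1)$ for large $\rho$, and the leading constant remains open.

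In Theorems 8 and 9, the number of scenarios grows as the ratio approaches its limit. It would be interesting to know the best ratios for spanning trees with two or three scenarios.
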